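\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\half}{\frac{1}{2}\,}

\title[The entropy criterion for the innovation conjecture]
{A Short Proof of the Entropy Criterion for Kailath's Innovation Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $U_t=B_t+\int_0^t\dot u_s\,ds$, $t\in[0,1]$, where $B$ is a Brownian
motion and $\dot u$ is adapted and belongs to $L^2(dt\times dP)$.
\"Ust\"unel proved that $U$ and its innovation process $Z$ generate the same
filtration exactly when a sequence of localized identities between entropy
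and energy holds. We give a short proof of this theorem under the same
hypotheses, without martingale representation or inversion of shifts. Each
identity says that a Girsanov exponential is a function of $Z$, and the drift
is the quadratic covariation of $Z$ with minus the logarithm of the
exponential martingale. The argument also gives the criterion without
localization when the exponential has expectation one and the energy under
the new measure is finite. An example shows that this finiteness cannot be
omitted.
\end{abstract}

\maketitle

\section{\bf Introduction}

\noindent
Fix a filtered probability space $(\Omega,\calF,(\calF_t,t\in[0,1]),P)$ with
the usual conditions, carrying an $\R^d$-valued $(\calF_t)$-Brownian motion
$B$. We write $\mu$ for the Wiener measure on $W=C_0([0,1],\R^d)$,
$(\calB_t)$ for the $\mu$-completed filtration of the coordinates, and $H$
for the Cameron--Martin space, with $|h|_H^2=\int_0^1|\dot h_s|^2ds$. The
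square integrable maps $W\to H$ whose time derivative is $(\calB_t)$-adapted
form the space $L^2_a(\mu,H)$. For a probability $m$ on $W$ with density $L$
with respect to $\mu$, the relative entropy is
$H(m|\mu)=\int_W L\log L\,d\mu$.

An adapted signal $\dot u\in L^2(dt\times dP;\R^d)$ is observed through
\[
U_t=B_t+\int_0^t\dot u_s\,ds\,.
\]
Let $(\calU_t)$ be the usual augmentation of the filtration of $U$. Taking a
progressive version of the conditional expectations, put
\[
\hat u_t=\int_0^tE_P[\dot u_s|\calU_s]\,ds\,,\qquad Z=U-\hat u\,,
\]
so that $E_P[|\hat u|_H^2]<\infty$. The process $Z$ is the innovation of $U$.
It is a $(\calU_t)$-Brownian motion (cf.\ \cite{FKK}). Indeed,
\[
Z_t-Z_s=B_t-B_s+\int_s^t\bigl(\dot u_r-E_P[\dot u_r|\calU_r]\bigr)dr
\]
has conditional mean zero given $\calU_s$, and $Z$ has the same quadratic
covariations as $B$, so L\'evy's theorem applies. The completed filtration
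$(\calZ_t)$ of $Z$ is therefore right continuous, and
$\calZ_t\subset\calU_t$.

The conjecture of Frost \cite{Fr} and Kailath \cite{Ka} concerns the opposite
inclusion. Bene\v{s} \cite{Be} related it to strong solutions of stochastic
differential equations, and Tsirelson's equation \cite{Ts} shows that it can
fail. It holds for signals independent of the noise, under an integrability
condition \cite{AM}, and for certain dependent signals \cite{HL}. \"Ust\"unel
\cite{U15} found a necessary and sufficient condition in the general setting
above. Suppose for a moment that the Girsanov exponential
\[
\rho(-\delta_Z\hat u)=\exp\left(-\int_0^1E_P[\dot u_s|\calU_s]\cdot dZ_s
-\half|\hat u|_H^2\right)
\]
is the density of a probability $\nu$ with respect to $P$, and that
$E_\nu[|\hat u|_H^2]<\infty$. His condition is then
\begin{equation}\label{criterion}
H(Z(\nu)|\mu)=\half E_\nu[|\hat u|_H^2]\,,
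\end{equation}
where $Z(\nu)$ is the law of $Z$ under $\nu$. His main theorem
\cite[Theorem 6]{U15} removes both assumptions by requiring the same identity
for a sequence of stopped drifts. The purpose of this note is to give a
simpler proof of that theorem.

In \cite{U15} the theorem is deduced from an entropic characterization of
weak solutions \cite[Theorem 4]{U15}, modelled on the invertibility criterion
of \cite{U09}; see also \cite{LU,La,Ha} for related developments. The proofs
in \cite{U09,U15,Ha} all construct a second drift on the Wiener space, by
representing the density of the image measure as a stochastic exponential.
They express the entropy through that drift by F\"ollmer's formula \cite{Fo},
compose its stochastic integral with the shift, and compare the result with
the original drift.

We need none of this construction. Since $Z$ has law $\mu$ under $P$, the
density of $Z(\nu)$ is just the conditional expectation of
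$\rho(-\delta_Z\hat u)$ given $Z$. Hence (\ref{criterion}) says that
$\rho(-\delta_Z\hat u)$ is a function of $Z$. This is evident if the two
filtrations agree. Conversely, it forces the whole exponential martingale to
be adapted to $(\calZ_t)$, and one quadratic covariation then returns
$\hat u$.

The ingredients are classical. The equality case in the contraction of
entropy goes back to Kullback and Leibler \cite{KL}. Strict convexity is used
at the corresponding point of \cite{U15}, the computation of the energy is
the one in \cite{Fo}, and Lehec \cite[Proposition 1]{Le} combines contraction
with Girsanov's theorem to bound entropy by energy. The first step of Lemma
\ref{recovery} is an instance of hypothesis (H) of Br\'emaud and Yor
\cite{BY}. The simplification lies in that lemma, which takes the place of
the second drift and of everything done with it. Apart from L\'evy's theorem,
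the stochastic calculus in the proof consists of the theorems of Novikov and
Girsanov and the approximation of a covariation by sums (cf.\ \cite{RY}).

Section 2 contains two lemmas and Section 3 deduces the criterion. Section 4,
which is not needed for the main theorem, examines (\ref{criterion}) when the
energy is infinite.

\section{\bf Characterization of the drifts determined by the innovation}

\noindent
In this section $\xi=\int_0^\cdot\dot\xi_s\,ds$, where $\dot\xi$ is any
$\R^d$-valued, $(\calU_t)$-progressive process with $|\xi|_H<\infty$ almost
surely. We set
\[
\rho_t=\exp\left(-\int_0^t\dot\xi_s\cdot dZ_s
-\half\int_0^t|\dot\xi_s|^2ds\right),\qquad \rho(-\delta_Z\xi)=\rho_1\,.
\]
We assume that $E_P[\rho_1]=1$. Then $(\rho_t)$ is a strictly positive
$(\calU_t)$-martingale and $dQ=\rho_1\,dP$ defines a probability equivalent
to $P$. Let $\phi(x)=x\log x$.

\begin{lemma}\label{jensen}
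Suppose that $E_Q[|\xi|_H^2]<\infty$. Then
$H(Z(Q)|\mu)=\half E_Q[|\xi|_H^2]$ if and only if $\rho_1$ is
$\calZ_1$-measurable.
\end{lemma}

\begin{proof}
By Girsanov's theorem, $Z+\xi$ is a $(\calU_t)$-Brownian motion under $Q$.
In the identity
\[
\log\rho_1=-\int_0^1\dot\xi_s\cdot d(Z_s+\xi_s)+\half|\xi|_H^2
\]
the stochastic integral is thus a centered element of $L^2(Q)$. Hence
\begin{equation}\label{energy}
\half E_Q[|\xi|_H^2]=E_Q[\log\rho_1]=E_P[\phi(\rho_1)]\,.
\end{equation}
Write $E_P[\rho_1|\calZ_1]=L(Z)$ with $L$ Borel. Since $Z(P)=\mu$, every
bounded Borel function $f$ on $W$ satisfies
$E_Q[f(Z)]=E_P[f(Z)L(Z)]=\int_W fL\,d\mu$. So $L$ is the density of $Z(Q)$,
and
\begin{equation}\label{entropy}
H(Z(Q)|\mu)=E_P\bigl[\phi\bigl(E_P[\rho_1|\calZ_1]\bigr)\bigr]\,.
\end{equation}
As $\phi$ is strictly convex and $\phi(\rho_1)$ is integrable, the
conditional Jensen inequality shows that (\ref{entropy}) is at most
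(\ref{energy}), with equality exactly when $\rho_1=E_P[\rho_1|\calZ_1]$
almost surely.
\end{proof}

\begin{lemma}\label{recovery}
If $\rho_1$ is $\calZ_1$-measurable, then $\xi$ is adapted to $(\calZ_t)$.
\end{lemma}

\begin{proof}
Write $\rho_1=F(Z)$ with $F\geq0$ Borel. The path of $Z$ up to time $t$ is
$\calU_t$-measurable, and its increments after $t$ form a Brownian motion
independent of $\calU_t$. Therefore
\[
\rho_t=E_P[F(Z)|\calU_t]
=\int_W F\bigl(Z_{\cdot\wedge t}+w_{(\cdot-t)^+}\bigr)\,\mu(dw)\,,
\]
and $(\rho_t)$ is adapted to $(\calZ_t)$. By the definition of $\rho_t$, the
quadratic covariation $\langle\log\rho,Z\rangle$ equals $-\xi$. Thus, with
$t_k=kt/m$,
\[
\xi_t=-\lim_{m\to\infty}\sum_{k=0}^{m-1}
\bigl(\log\rho_{t_{k+1}}-\log\rho_{t_k}\bigr)\bigl(Z_{t_{k+1}}-Z_{t_k}\bigr)
\]
in probability. Each sum is $\calZ_t$-measurable, hence so is $\xi_t$.
\end{proof}

\section{\bf Proof of the entropy criterion}

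\noindent
We begin with the case where no stopping is required, and then treat the
general one in the same way.

\begin{proposition}\label{global}
Suppose that $d\nu=\rho(-\delta_Z\hat u)\,dP$ is a probability and that
$E_\nu[|\hat u|_H^2]<\infty$. Then $\calU_t=\calZ_t$ for all $t\in[0,1]$ if
and only if {\rm(\ref{criterion})} holds.
\end{proposition}

\begin{proof}
The exponential $\rho(-\delta_Z\hat u)$ is $\calU_1$-measurable. If
$\calU_1=\calZ_1$, Lemma \ref{jensen} therefore gives (\ref{criterion}).
Conversely, (\ref{criterion}) and the two lemmas show that $\hat u$, and with
it $U=Z+\hat u$, is adapted to $(\calZ_t)$.
\end{proof}

\noindent
In the main theorem the only hypothesis on the signal is the standing one:
$\dot u$ is adapted and belongs to $L^2(dt\times dP)$.

\begin{theorem}[\"Ust\"unel \cite{U15}]\label{main}
For $n\geq1$ let
\[
T_n=1\wedge\inf\left\{t:\int_0^t|E_P[\dot u_s|\calU_s]|^2ds>n\right\},
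\qquad \hat u_n(t)=\hat u(t\wedge T_n)\,,
\]
and let $d\nu_n=\rho(-\delta_Z\hat u_n)\,dP$. Then $\calU_t=\calZ_t$ for all
$t\in[0,1]$ if and only if
\begin{equation}\label{local}
H(Z(\nu_n)|\mu)=\half E_{\nu_n}[|\hat u_n|_H^2]\qquad\text{for all }n\geq1\,.
\end{equation}
Whenever the filtrations agree, $\hat u=\tilde u\circ Z$ almost surely for
some $\tilde u\in L^2_a(\mu,H)$.
\end{theorem}

\begin{proof}
We have $|\hat u_n|_H^2\leq n$. So $\nu_n$ is a probability, by Novikov's
theorem, and both lemmas apply to $\xi=\hat u_n$.

\smallskip\noindent
{\bf Necessity:} If the filtrations agree, $\rho(-\delta_Z\hat u_n)$ is
measurable with respect to $\calU_1=\calZ_1$, and Lemma \ref{jensen} gives
(\ref{local}).

\smallskip\noindent
{\bf Sufficiency:} By (\ref{local}) and Lemma \ref{jensen}, each
$\rho(-\delta_Z\hat u_n)$ is $\calZ_1$-measurable. By Lemma \ref{recovery},
each $\hat u_n$ is adapted to $(\calZ_t)$. Since $\hat u_n=\hat u$ as soon as
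$n\geq|\hat u|_H^2$, the processes $\hat u$ and $U=Z+\hat u$ are adapted to
$(\calZ_t)$. Hence $\calU_t=\calZ_t$ for all $t$.

\smallskip
For the last assertion, $\hat u$ is a $\calZ_1$-measurable random variable in
the separable Hilbert space $H$, so $\hat u=\tilde u\circ Z$ almost surely
for a Borel map $\tilde u:W\to H$. Because $Z(P)=\mu$, we have
$E_\mu[|\tilde u|_H^2]=E_P[|\hat u|_H^2]<\infty$, and the
$\calZ_t$-measurability of $\tilde u_t\circ Z$ means that $\tilde u_t$ is
$\calB_t$-measurable. Taking left derivatives in $t$ gives an adapted version
of the time derivative of $\tilde u$.
\end{proof}

\section{\bf The case of infinite energy}

\noindent
The condition $E_\nu[|\hat u|_H^2]<\infty$ is not written in
\cite[Proposition 1]{U15}. It is implicit in the proof given there, which
applies a theorem on square integrable drifts under the measure $\nu$.
Without it, (\ref{criterion}), read in $[0,\infty]$, remains necessary but is
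no longer sufficient. Theorem \ref{main} is not affected, since its energies
are bounded.

\begin{proposition}\label{infinite}
Suppose that $d\nu=\rho(-\delta_Z\hat u)\,dP$ is a probability and that
$E_\nu[|\hat u|_H^2]=\infty$. If $\calU_1=\calZ_1$, then
$H(Z(\nu)|\mu)=\infty$.
\end{proposition}

\begin{proof}
Take $\xi=\hat u$ in Section 2. Formula (\ref{entropy}) did not use the
finiteness of the energy, so $H(Z(\nu)|\mu)=E_P[\phi(\rho_1)]$. By optional
stopping, $d\nu_n/dP=\rho_{T_n}=E_P[\rho_1|\calU_{T_n}]$; in particular
$\nu_n=\nu$ on $\calU_{T_n}$. Jensen's inequality and (\ref{energy}), applied
to $\hat u_n$, give
\[
E_P[\phi(\rho_1)]\geq E_P[\phi(\rho_{T_n})]=\half E_\nu[|\hat u_n|_H^2]\,,
\]
and the right side increases to infinity.
\end{proof}

\begin{example}
By \cite{Ts}, there are a bounded nonanticipating functional $\beta$ and a
weak solution $(X,B')$ of the scalar equation $dX_t=\beta(t,X)\,dt+dB'_t$,
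$X_0=0$, such that $X$ is not adapted to the completed filtration of $B'$.
On a product space, add an independent scalar Brownian motion $B''$ and put
\[
Y_t=B''_t+(t\wedge\tfrac12)+(t-\tfrac12)^+\,g(B''_{1/2})\,,\qquad
g(x)=\left(\frac{e^{x^2}}{1+x^2}\right)^{1/2}.
\]
Let $U=(X,Y)$ and $B=(B',B'')$. Under $P$ the variable $B''_{1/2}$ has
density $\pi^{-1/2}e^{-x^2}$, so the signal is in $L^2(dt\times dP)$. The
processes $Y$ and $B''$ generate the same filtration. The signal is therefore
adapted to $(\calU_t)$, and $Z=B$. Since $B''$ is independent of $(X,B')$,
the process $X$ is not adapted to $(\calZ_t)$, and the two filtrations
differ.

The exponential $\rho(-\delta_Z\hat u)$ is a product of two independent
factors. Each has expectation one: the first because $\beta$ is bounded, the
second by conditioning at time $1/2$. Under $\nu$ the variable $B''_{1/2}$
has density $\pi^{-1/2}e^{-(x+1/2)^2}$, so
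\[
E_\nu[g(B''_{1/2})^2]=\pi^{-1/2}\int_{\R}\frac{e^{-x-1/4}}{1+x^2}\,dx=\infty\,.
\]
Proposition \ref{infinite}, applied to the scalar observation $Y$, shows that
$B''(\nu)$ has infinite entropy with respect to the scalar Wiener measure.
Projection onto a coordinate cannot increase relative entropy, so
$H(Z(\nu)|\mu)=\infty$ as well. Both sides of (\ref{criterion}) thus equal
$+\infty$, although the filtrations differ.
\end{example}

\end{document}
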